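# An Elementary Proof of the Hölder Stability of the Maximum Z-Eigenspace of a Symmetric Tensor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Li, Qi and Yu proved that, for a real symmetric tensor of even order $m\ge4$ and dimension $n$, the set of unit eigenvectors of the maximum Z-eigenvalue is Hölder stable with exponent $1/(m(3m-3)^{n-1}-1)$, and with exponent one under a second-order condition. Their proof rests on the effective Łojasiewicz gradient inequality of D'Acunto and Kurdyka. We give a short, self-contained proof that uses only linear algebra and calculus. A dimension count gives a polynomial equation for the Moreau envelope of a nonnegative polynomial, and the intermediate value theorem turns this equation into an error bound. The proof allows non-isolated eigenvectors and yields the larger exponent $1/(2n(m-1)^{n-1}-1)$. As a consequence, the maximum Z-eigenvalue function on symmetric tensors of even order is semismooth of this order.

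KEY WORDS: Symmetric Tensor; Maximum Z-eigenvalue; Hölder Stability; Error Bound; Moreau Envelope; Semismoothness

## 1. INTRODUCTION

Let $\mathcal A=(\mathcal A_{i_1\cdots i_m})$, $1\le i_1,\dots,i_m\le n$, be a real tensor of even order $m$. Suppose that it is symmetric, so that permuting the indices does not change an entry. Such a tensor carries the same information as the form

$$\mathcal Ax^m=\sum_{i_1,\dots,i_m=1}^n\mathcal A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad x\in\mathbb R^n .$$

In the spectral theory of Lim [13] and Qi [19], the maximum of this form on the unit sphere is the maximum Z-eigenvalue $\lambda_1^Z(\mathcal A)$. The maximizers make up the normalized eigenspace $E_1^Z(\mathcal A)$.

The main theorem of Li, Qi and Yu [12, Theorem 4.1] controls this set under perturbation. For even $m\ge4$, it provides $\alpha>0$ and a positive integer $d\le m(3m-3)^{n-1}-1$ such that

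$$E_1^Z(\mathcal B)\subseteq E_1^Z(\mathcal A)+\alpha\|\mathcal B-\mathcal A\|^{1/d}\,\mathbb B_{\mathbb R^n}\tag{1.1}$$

for all symmetric $\mathcal B$ near $\mathcal A$, where $\mathbb B_{\mathbb R^n}$ is the unit ball. Under a second-order condition one can take $d=1$.

The difficulty lies in bounding a nonnegative polynomial from below by an explicit power of the distance to its zero set. That some power works on bounded sets goes back to Hörmander [6] and Łojasiewicz [14]. In [12], the explicit power comes from the gradient inequality of D'Acunto and Kurdyka [4], whose proof uses generic perturbations and degree estimates for algebraic curves. A theorem of Ngai and Théra [16] then converts this inequality into a local error bound, and a covering argument joins the local bounds.

The error bound of Kurdyka and Spodzieja [10] also relies on [4], as does the later treatment of Hölder stability and tensor eigenvalues by Li, Mordukhovich and Pham [11]. Basu and Mohammad-Nezhad [1] use effective quantifier elimination instead, obtaining more general results with larger powers. Gwoździewicz [5] and Kollár [9] obtain nearly optimal powers, but they require an isolated zero, whereas $E_1^Z(\mathcal A)$ may have positive dimension.

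In this paper we prove the required error bound directly. For a polynomial $f\ge0$, consider the Moreau envelopes [15]

$$e_t(y)=\min_x\{\|x-y\|^2+f(x)/t\},\qquad t>0 .$$

Counting monomials gives an equation $P(t,y,e_t(y))=0$ with $P(0,\cdot,\cdot)\not\equiv0$. If $f$ were very small at a point well separated from its zeros, the graphs of $e_t$ would sweep out a whole box while $t$ stayed very close to $0$. The fixed polynomial $P(0,\cdot,\cdot)$ would then be too small on that box. This argument needs no gradient inequality, variational principle, curve selection, quantifier elimination or Bézout theorem. It gives (1.1) for every even $m$ and all symmetric $\mathcal B$, with

$$d=2n(m-1)^{n-1}-1 .$$

Several ingredients are known. Finding an algebraic relation by counting dimensions is classical. A sharper degree bound for such relations is Perron's theorem [18], which Jelonek [7] applied to the effective Nullstellensatz. Polynomial equations for distance functions appear in [1, 17]. Jeronimo and Perrucci [8], among others, normalize a deformed equation and set the parameter to zero. The passage from growth to stability is standard [2, Section 4.4] and is also used in [12]. Our contribution is the sweeping argument of Proposition 3.1, for which we know no earlier source.

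Section 2 sets up the notation and reduces stability to a growth estimate. Section 3 proves the error bound. Section 4 derives both parts of the stability theorem, and then semismoothness. Section 5 contains closing remarks.

## 2. PRELIMINARIES

Let $m\ge2$ be even, and let $S$ be the space of real symmetric tensors of order $m$ and dimension $n$. Vectors and tensors carry the entrywise Euclidean inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. We write $x^m=x\otimes\cdots\otimes x$, so that $\mathcal Ax^m=\langle\mathcal A,x^m\rangle$. Contracting $\mathcal A$ with $x$ in all but one index gives the vector $\mathcal Ax^{m-1}$, and in all but two indices gives the matrix $\mathcal Ax^{m-2}$. The form $\mathcal Ax^m$ has gradient $m\mathcal Ax^{m-1}$ and Hessian $m(m-1)\mathcal Ax^{m-2}$.

**Definition 2.1**
A real number $\lambda$ is a *Z-eigenvalue* of $\mathcal A\in S$ if $\mathcal Au^{m-1}=\lambda u$ for some unit vector $u\in\mathbb R^n$. The largest one is denoted by $\lambda_1^Z(\mathcal A)$, and the set of its unit eigenvectors by $E_1^Z(\mathcal A)$.

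Every eigenpair satisfies $\lambda=\mathcal Au^m$. By the Lagrange multiplier rule, every maximizer of $\mathcal Ax^m$ on the unit sphere is an eigenvector. Hence $\lambda_1^Z(\mathcal A)=\max_{\|x\|=1}\mathcal Ax^m$, and $E_1^Z(\mathcal A)$ is the nonempty compact set of maximizers. It follows that

$$F(x):=\lambda_1^Z(\mathcal A)\|x\|^m-\mathcal Ax^m\tag{2.1}$$

is a nonnegative form of degree $m$ whose zeros on the unit sphere are exactly the points of $E_1^Z(\mathcal A)$.

**Lemma 2.1**
Let $\mathcal A,\mathcal B\in S$ and $v\in E_1^Z(\mathcal B)$. Then

$$F(v)\le m\,\|\mathcal B-\mathcal A\|\operatorname{dist}(v,E_1^Z(\mathcal A)).$$

*Proof*
Let $u$ be a point of $E_1^Z(\mathcal A)$ nearest to $v$. Changing one tensor factor at a time gives $\|u^m-v^m\|\le m\|u-v\|$. Since $\mathcal Bu^m\le\mathcal Bv^m$,

$$F(v)=\langle\mathcal A,u^m-v^m\rangle\le\langle\mathcal A-\mathcal B,u^m-v^m\rangle\le m\|\mathcal B-\mathcal A\|\,\|u-v\|.\qquad\square$$

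## 3. AN ERROR BOUND FOR NONNEGATIVE POLYNOMIALS

Throughout this section, $k\ge1$, $f$ is a nonnegative real polynomial on $\mathbb R^k$ of degree at most $m$, and

$$L:=2(k+1)(m-1)^k .$$

For $t>0$ and $y\in\mathbb R^k$, put

$$e_t(y):=\min_{x\in\mathbb R^k}\Big\{\|x-y\|^2+\frac{f(x)}t\Big\}.\tag{3.1}$$

The minimum is attained because $f\ge0$. For fixed $y$, it is a minimum of affine functions of $1/t$. So it is concave in $1/t$, and hence continuous in $t>0$.

We first find an equation for $e_t$. For $y\in\mathbb R^k$ and $z\in\mathbb R$, define the *weight* of the monomial $y^\nu z^j$ to be $|\nu|+2j$, where $|\nu|=\nu_1+\dots+\nu_k$.

**Lemma 3.1**
There is a real polynomial $P(t,y,z)$, whose monomials have weight at most $L-2$ in $(y,z)$, such that $P(0,\cdot,\cdot)\not\equiv0$ and

$$P(t,y,e_t(y))=0\quad\text{for all }t>0,\ y\in\mathbb R^k .$$

*Proof*
Put $D=L-2$ and $q=m-1$. At a minimizer $x$ in (3.1), the first-order condition gives $y=\Phi(x)$ and $e_t(y)=\Psi(x)$, where

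$$\Phi(x)=x+\frac{\nabla f(x)}{2t},\qquad \Psi(x)=\frac{\|\nabla f(x)\|^2}{4t^2}+\frac{f(x)}t .$$

Regard $\Phi$ and $\Psi$ as polynomials in $x$ over the field $\mathbb R(t)$ of rational functions. Their degrees are at most $q$ and $2q$, respectively. The substitution $(y,z)=(\Phi,\Psi)$ is therefore an $\mathbb R(t)$-linear map from the polynomials in $(y,z)$ of weight at most $D$ to the polynomials in $x$ of degree at most $qD$.

The target has dimension

$$\binom{qD+k}{k}=\prod_{i=1}^k\frac{qD+i}{i}\le q^k\binom{D+k}{k}.$$

The source has dimension

$$\sum_{|\nu|\le D}\Big(\Big\lfloor\frac{D-|\nu|}2\Big\rfloor+1\Big)>\frac12\sum_{|\nu|\le D}(D-|\nu|+1)=\frac12\binom{D+k+1}{k+1}=\frac{D+k+1}{2(k+1)}\binom{D+k}{k},$$

where the terms with $|\nu|=D$ make the inequality strict. Since $D+k+1\ge L=2(k+1)q^k$, the source has larger dimension than the target.

Take a nonzero element of the kernel, clear its denominators, and divide by the highest power of $t$ that divides it. The result is a polynomial $P$ with $P(0,\cdot,\cdot)\not\equiv0$ and $P(t,\Phi(x),\Psi(x))=0$ for all $x$ and all $t\ne0$. Choosing $x$ to be a minimizer in (3.1) completes the proof. $\square$

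**Proposition 3.1**
For every $R>0$ there is $c>0$ with the following property. If $\|a\|\le R$, $0<r\le1$, and $f$ has no zero at distance less than $3r$ from $a$, then

$$f(a)\ge c\,r^{L}.$$

*Proof*
Put $\tau=f(a)/r^2>0$. If $\tau>1$, then $f(a)>r^2\ge r^L$, so we may assume that $\tau\le1$. Let $P$ be as in Lemma 3.1, and let

$$\Omega=\{(\xi,\eta)\in\mathbb R^k\times\mathbb R:\ \|\xi\|\le1,\ 2\le\eta\le3\}.$$

Fix $(\xi,\eta)\in\Omega$, and set $y=a+r\xi$ and $z=r^2\eta$. Taking $x=a$ in (3.1) gives

$$e_\tau(y)\le r^2+f(a)/\tau=2r^2\le z .$$

On the other hand, $1+\sqrt3<3$, so $f$ has a positive minimum $\mu$ on the closed ball of radius $\sqrt3\,r$ about $y$. Treating $x$ outside and inside this ball separately, we get

$$e_t(y)\ge\min\{3r^2,\mu/t\}\ge z\quad\text{for all sufficiently small }t>0 .$$

By the intermediate value theorem, $e_t(y)=z$ for some $t\in(0,\tau]$. For this $t$ we have $P(t,y,z)=0$, and so

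$$|P(0,y,z)|=|P(0,y,z)-P(t,y,z)|\le C_1\tau .$$

Here $C_1>0$ is a bound for $|\partial P/\partial t|$ on the compact set given by $0\le t\le1$, $\|y\|\le R+1$ and $0\le z\le3$.

Thus the polynomial $Q(\xi,\eta):=P(0,a+r\xi,r^2\eta)$ satisfies $|Q|\le C_1\tau$ on all of $\Omega$. Since $\Omega$ has interior points, $\max_\Omega|\cdot|$ is a norm on the finite-dimensional space of polynomials of degree at most $L-2$. By equivalence of norms, every coefficient of $Q$ has absolute value at most $C_2\tau$, where $C_2>0$ does not depend on $a$ or $r$.

Finally, fix a nonzero term $\gamma y^\nu z^j$ of $P(0,\cdot,\cdot)$ whose weight $w\le L-2$ is as large as possible. Any other term contributing to the coefficient of $\xi^\nu\eta^j$ in $Q$ would have larger weight. So this coefficient is exactly $\gamma r^w$, and

$$|\gamma|\,r^{L-2}\le|\gamma|\,r^{w}\le C_2\tau=C_2f(a)/r^2 .$$

The assertion follows with $c=\min\{1,|\gamma|/C_2\}$. $\square$

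## 4. STABILITY OF THE NORMALIZED EIGENSPACE

We now apply Proposition 3.1 to the form $F$ of (2.1) on the $n$ hyperplanes $x_i=1$.

**Theorem 4.1**
Let $\mathcal A$ be a real symmetric tensor of even order $m\ge2$ and dimension $n$.

(i) Let $d=2n(m-1)^{n-1}-1$. There is $\alpha>0$ such that

$$\operatorname{dist}(v,E_1^Z(\mathcal A))\le\alpha\|\mathcal B-\mathcal A\|^{1/d}\quad\text{for all }\mathcal B\in S,\ v\in E_1^Z(\mathcal B).\tag{4.1}$$

(ii) Suppose that, for every $u\in E_1^Z(\mathcal A)$, the matrix

$$(m-1)\mathcal Au^{m-2}-\lambda_1^Z(\mathcal A)\big((m-2)uu^T+\mathbf I_n\big)\tag{4.2}$$

is negative definite on $\{h\in\mathbb R^n:h^Tu=0\}$. Then (4.1) holds with $d=1$ and some $\alpha>0$.

*Proof*
If $n=1$, every normalized eigenspace equals $\{1,-1\}$, so we assume that $n\ge2$. Write $E=E_1^Z(\mathcal A)$. In both parts, it suffices to find $c>0$ such that

$$F(v)\ge c\operatorname{dist}(v,E)^{d+1}\quad\text{for all unit vectors }v.\tag{4.3}$$

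Indeed, (4.3) and Lemma 2.1 give (4.1) with $\alpha=(m/c)^{1/d}$.

[Proof of (i)] Let $v\notin E$ be a unit vector, and put $\delta=\operatorname{dist}(v,E)\in(0,2]$. Choose $i$ with $|v_i|\ge n^{-1/2}$. Both $F$ and $E$ are invariant under $x\mapsto-x$, so we may assume that $v_i>0$. The point $a=v/v_i$ lies in the hyperplane $H_i=\{x:x_i=1\}$, and $\|a\|\le\sqrt n$.

If $b\in H_i$ is a zero of $F$, then $b/\|b\|\in E$. Since $\|a\|,\|b\|\ge1$,

$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\,\|b\|\,\Big\|v-\frac b{\|b\|}\Big\|^2\ge\delta^2 .$$

Identify $H_i$ with $\mathbb R^{n-1}$ by deleting the $i$th coordinate. Proposition 3.1 then applies to $f=F|_{H_i}$ with $k=n-1$, $R=\sqrt n$, $r=\delta/3$ and $L=d+1$. It gives

$$F(v)=v_i^mF(a)\ge n^{-m/2}c_i\,(\delta/3)^{d+1},$$

where $c_i>0$ depends only on $\mathcal A$ and $i$. Taking the smallest of $c_1,\dots,c_n$ proves (4.3).

[Proof of (ii)] At $u\in E$, the Hessian $\nabla^2F(u)$ is $-m$ times the matrix (4.2). It is therefore positive definite on $u^\perp$.

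Suppose that (4.3) with $d=1$ fails for every $c>0$. Then there are unit vectors $v_j\notin E$ with $F(v_j)/\delta_j^2\to0$, where $\delta_j=\operatorname{dist}(v_j,E)$. In particular $F(v_j)\to0$, so $\delta_j\to0$ by the estimate just proved.

Write $v_j=u_j+\delta_jh_j$ with $u_j\in E$ and $\|h_j\|=1$. Along a subsequence, $u_j\to u\in E$ and $h_j\to h$ with $\|h\|=1$. From $\|v_j\|=\|u_j\|$ we get $2h_j^Tu_j=-\delta_j$, so $h^Tu=0$. Since $u_j$ is a zero of the nonnegative polynomial $F$, we also have $\nabla F(u_j)=0$. Taylor's formula at $u_j$ now gives

$$\frac{F(v_j)}{\delta_j^2}=\frac12h_j^T\nabla^2F(u_j)h_j+O(\delta_j)\longrightarrow\frac12h^T\nabla^2F(u)h>0,$$

which is a contradiction. $\square$

**Remark 4.1**
Since $n\le3^{n-1}$, we have

$$2n(m-1)^{n-1}-1\le m(3m-3)^{n-1}-1,$$

with strict inequality for $m\ge4$. Also, (4.1) gives the inclusion (1.1), after enlarging $\alpha$ if the unit ball is taken to be open. Thus Theorem 4.1 contains both parts of [12, Theorem 4.1].

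### Semismoothness of the Maximum Z-Eigenvalue

The function $\lambda_1^Z$ is a finite-valued maximum of linear functions on $S$, so it is convex. Like every finite convex function, it is locally Lipschitz and directionally differentiable, and its Clarke subdifferential equals its convex subdifferential $\partial\lambda_1^Z$ [3, Section 2.2]. For $\rho\in(0,1]$, it is called *$\rho$th-order semismooth* at $\mathcal A$ if

$$\lambda_1^Z(\mathcal B)-\lambda_1^Z(\mathcal A)-\langle\mathcal V,\mathcal B-\mathcal A\rangle=O(\|\mathcal B-\mathcal A\|^{1+\rho})\tag{4.4}$$

as $\mathcal B\to\mathcal A$, uniformly over $\mathcal V\in\partial\lambda_1^Z(\mathcal B)$. As in [12, Theorem 4.2], this property follows from stability.

**Theorem 4.2**
Let $m\ge2$ be even and $\mathcal A\in S$. Then $\lambda_1^Z$ is $\rho$th-order semismooth at $\mathcal A$ with $\rho=1/(2n(m-1)^{n-1}-1)$. Under the hypothesis of Theorem 4.1(ii), one can take $\rho=1$.

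*Proof*
Let $\mathcal V\in\partial\lambda_1^Z(\mathcal B)$, so that $\lambda_1^Z(\mathcal C)\ge\lambda_1^Z(\mathcal B)+\langle\mathcal V,\mathcal C-\mathcal B\rangle$ for all $\mathcal C\in S$. The choices $\mathcal C=0$ and $\mathcal C=2\mathcal B$ give $\langle\mathcal V,\mathcal B\rangle=\lambda_1^Z(\mathcal B)$. Hence $\langle\mathcal V,\mathcal C\rangle\le\max_{\|x\|=1}\langle x^m,\mathcal C\rangle$ for all $\mathcal C$.

By the separation theorem, $\mathcal V$ lies in the compact convex hull of $\{x^m:\|x\|=1\}$. Write $\mathcal V=\sum_l\mu_lv_l^m$ with unit vectors $v_l$ and positive weights $\mu_l$ summing to one. The equality $\langle\mathcal V,\mathcal B\rangle=\lambda_1^Z(\mathcal B)$ forces $v_l\in E_1^Z(\mathcal B)$ for each $l$.

The left side of (4.4) therefore equals $-\sum_l\mu_lF(v_l)$. By Lemma 2.1 and (4.1),

$$0\le F(v_l)\le m\alpha\|\mathcal B-\mathcal A\|^{1+1/d},$$

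with $d$ as in the relevant part of Theorem 4.1. $\square$

## 5. CONCLUSION AND REMARKS

The stability theorem of [12] follows, with a better exponent, from a count of monomials, the intermediate value theorem and the equivalence of norms in finite dimensions. We close with two remarks.

- Proposition 3.1 makes no reference to tensors. On bounded sets, it is a Łojasiewicz inequality with power $2(k+1)(m-1)^k$ for nonnegative polynomials of degree at most $m$ in $k$ variables, with no restriction on the zero set. The constants $c$ and $\alpha$ depend on the polynomial or tensor, and we have not estimated them.
- We do not claim that this power is optimal. At an isolated zero, Gwoździewicz [5] obtains the smaller power $(m-1)^k+1$. On the other hand, [9, Example 1] gives a nonnegative polynomial of even degree $m$ that requires the power $2(m/2)^k$. So, for $m\ge4$, exponential growth in $k$ cannot be avoided in Proposition 3.1.

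## REFERENCES

1. Basu S. and Mohammad-Nezhad A. Improved effective Łojasiewicz inequality and applications, *Forum of Mathematics, Sigma* 2024; **12**. arXiv:2211.10034.
2. Bonnans J.F. and Shapiro A. *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
3. Clarke F.H. *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. D'Acunto D. and Kurdyka K. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Annales Polonici Mathematici* 2005; **87**: 51–61.
5. Gwoździewicz J. The Łojasiewicz exponent of an analytic function at an isolated zero, *Commentarii Mathematici Helvetici* 1999; **74**: 364–375.
6. Hörmander L. On the division of distributions by polynomials, *Arkiv för Matematik* 1958; **3**: 555–568.
7. Jelonek Z. On the effective Nullstellensatz, *Inventiones Mathematicae* 2005; **162**: 1–17.
8. Jeronimo G. and Perrucci D. On the minimum of a positive polynomial over the standard simplex, *Journal of Symbolic Computation* 2010; **45**: 434–442. arXiv:0906.4377.
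9. Kollár J. An effective Łojasiewicz inequality for real polynomials, *Periodica Mathematica Hungarica* 1999; **38**: 213–221. arXiv:math/9904161.
10. Kurdyka K. and Spodzieja S. Separation of real algebraic sets and the Łojasiewicz exponent, *Proceedings of the American Mathematical Society* 2014; **142**: 3089–3102.
11. Li G., Mordukhovich B.S. and Pham T.S. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, *Mathematical Programming* 2015; **153**: 333–362.
12. Li G., Qi L. and Yu G. The Z-eigenvalues of a symmetric tensor and its application to spectral hypergraph theory, *Numerical Linear Algebra with Applications* 2013; **20**: 1001–1029.
13. Lim L.H. Singular values and eigenvalues of tensors: a variational approach, *Proceedings of the 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing*, 2005, 129–132.
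14. Łojasiewicz S. Sur le problème de la division, *Studia Mathematica* 1959; **18**: 87–136.
15. Moreau J.J. Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France* 1965; **93**: 273–299.
16. Ngai H.V. and Théra M. Error bounds for systems of lower semicontinuous functions in Asplund spaces, *Mathematical Programming* 2009; **116**: 397–427.
17. Ottaviani G. and Sodomaco L. The distance function from a real algebraic variety, arXiv:1807.10390.
18. Perron O. *Algebra I: Die Grundlagen*, de Gruyter, Berlin, 1927.
19. Qi L. Eigenvalues of a real supersymmetric tensor, *Journal of Symbolic Computation* 2005; **40**: 1302–1324.
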